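# Vertex Hunting Without Separation: The Cost of Unknown Concentration and Unknown Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose we observe $n$ convex combinations of $K$ unknown vertices in $\mathbb R^r$, with Dirichlet weights and additive Gaussian noise. Chen, Ke and Zhang proved that maximum likelihood is root-$n$ consistent when the vertices span a nondegenerate simplex and the noise is isotropic. We show that, at a fixed parameter, distinct vertices suffice, in any dimension and with unknown noise covariance. Uniformly over the vertices, much less is possible. For every $K\ge2$ we construct two models on the line that have different vertices and share their first $4K-3$ moments, although each has only $2K+1$ parameters. This yields minimax rates on compact parameter sets whose lower bound on the Dirichlet parameters is small enough. If exactly one of the Dirichlet concentration and the noise covariance is unknown, the rate is $n^{-1/(4K)}$. If both are unknown, no estimator improves on $n^{-1/(8K-4)}$, and this rate is attained when the concentration lies in a sufficiently short known interval. For such intervals, isotropic noise restores the rate $n^{-1/(4K)}$ when $r\ge K-1\ge2$.

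*Key words and phrases:* Dirichlet mean, Lobatto quadrature, Markov–Krein transform, method of moments, minimax lower bound, vertex hunting.

## 1. Introduction

Fix $K\ge2$ and $r\ge1$, and let $V=(V_1,\dots,V_K)$ collect $K$ unknown points of $\mathbb R^r$, called vertices. We observe
$$X_i=V\pi_i+Z_i,\qquad \pi_i\sim\mathrm{Dirichlet}(\alpha),\quad Z_i\sim\mathcal N_r(0,\Sigma),\qquad 1\le i\le n,\tag{1.1}$$
where all $\pi_i$ and $Z_i$ are independent. Vertex hunting is the task of estimating $V$. We write $\theta=(V,\Sigma,\alpha)$ and call $\kappa=\sum_k\alpha_k$ the *concentration*.

The task arises in hyperspectral unmixing, topic modeling and network analysis. Geometric methods such as successive projection need data near every vertex (Jin et al., 2024). Model (1.1) replaces that requirement by a distributional one (Yurochkin et al., 2019; Wu et al., 2022). Chen, Ke and Zhang (in press), henceforth CKZ, proposed the likelihood method VALISE and proved root-$n$ consistency and asymptotic normality, with $\alpha$ and the noise level unknown. They assume that $\Sigma=\sigma^2I_r$, that $r=K-1$, and that the simplex is bounded away from degeneracy (their Assumption 2). Their Remark 1 states that identifiability is lost when $r<K-1$. In related work, Chakraborty and Nguyen (2026) study Dirichlet laws on polytopes generated by their extreme points, and Saberi et al. (2025) prove lower bounds of root-$n$ order for uniform weights.

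Without separation, rates in such problems are governed by the number of moments needed to identify the parameter. A $K$-component Gaussian location mixture on the line needs $2K-1$ moments when the variance is known and $2K$ when it is not (Lindsay, 1989). The corresponding rates are $n^{-1/(4K-2)}$ and $n^{-1/(4K)}$ (Heinrich and Kahn, 2018; Wu and Yang, 2020). For the noiseless variable $V\pi_i$, $2K-1$ moments suffice when $\kappa$ is known (Do et al., 2025), and Nguyen and Ho (2026) recently proved that $2K$ are necessary and sufficient when it is not. Each nuisance parameter thus costs one moment, and one might expect the two together to cost two.

In this paper we show that together they cost at least $2K-1$ moments. The reason is that a change of concentration can imitate a change of noise level, with the accuracy of a Lobatto quadrature rule. Under Assumption 1 below, the minimax rates are as follows.

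| | $\kappa$ known | $\kappa$ unknown |
|---|---|---|
| $\Sigma$ known | $n^{-1/(4K-2)}$ | $n^{-1/(4K)}$ |
| $\Sigma$ unknown | $n^{-1/(4K)}$ | $n^{-1/(8K-4)}$ |

The first row follows essentially from the work just cited and is included for comparison. The last entry is our main result. Its lower bound holds for every interval of possible concentrations, and the matching upper bound is proved for sufficiently short intervals. For short intervals we also find the rate in the isotropic setting of CKZ with their Assumption 2 removed. In the positive direction, we extend their pointwise theorems to all configurations of distinct vertices.

Section 2 describes our main tool and an estimator. Section 3 states the results, and Section 4 lists what remains open. All proofs are in the Supplementary Materials.

## 2. The Method

### 2.1 The Markov–Krein transform and its interpretation

Projections of (1.1) have the same form, so we begin on the line. For a measure $G=\sum_k\alpha_k\delta_{v_k}$ of mass $\kappa$, with $v_1\le\dots\le v_K$, put
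$$Y_G=\sum_k\pi(k)v_k,\quad \pi\sim\mathrm{Dirichlet}(\alpha),\qquad P(x)=\prod_k(x-v_k).$$
Given a sequence $m_0=1,m_1,m_2,\dots$ and $\kappa>0$, define a linear functional $\Lambda=\mathcal T_\kappa(m)$ on polynomials by $\Lambda(1)=\kappa$ and the formal identity
$$\sum_{j\ge1}\Lambda(x^j)\frac{t^j}{j}=\log\sum_{j\ge0}\frac{\kappa(\kappa+1)\cdots(\kappa+j-1)}{j!}\,m_jt^j .\tag{2.1}$$
When $m_j=\mathbb EU^j$, the right side is $\log\mathbb E(1-tU)^{-\kappa}$, and we write $\mathcal T_\kappa U$. For each $N$, (2.1) is a bijection between $(m_j)_{j\le N}$ and $(\Lambda(x^j))_{j\le N}$. It is polynomial in both directions, with coefficients smooth in $\kappa$.

The Markov–Krein identity $\mathbb E(1-tY_G)^{-\kappa}=\prod_k(1-tv_k)^{-\alpha_k}$ (Cifarelli and Regazzini, 1990) says that $\mathcal T_\kappa Y_G=G$. To describe the effect of a wrong concentration and a wrong noise level, let $Z$ be an independent standard normal variable and put
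$$G^{s,\tau}=\mathcal T_{\kappa-s}(Y_G+\sqrt\tau Z).$$
Moments are polynomials in $\tau$, so this is also defined for $\tau<0$.

The polynomial $\sum_k\pi(k)P(x)/(x-v_k)$ has real zeros $y_1,\dots,y_{K-1}$, which interlace the $v_k$. Let $\nu_G=\mathbb E\sum_j\delta_{y_j}$, a measure on $[v_1,v_K]$. We write $f[x,y]$ and $f[x,y,z]$ for divided differences.

**Proposition 1.** *Let $f$ be a polynomial.*

*(a) We have $\partial_sG^{s,0}(f)|_{s=0}=A_G(f):=\int f\,d\nu_G-\sum_kf(v_k)$.*

*(b) Add Gaussian variance $\tau$ to any moment sequence, and let $\Lambda_\tau$ be its transform at a fixed concentration. Then $\partial_\tau\Lambda_\tau(f)=B_{\Lambda_\tau}(f)$, where*
$$B_\Lambda(f)=\tfrac12\Lambda(f'')+\tfrac12(\Lambda\otimes\Lambda)\big(f'[x,y]\big).$$

Differentiating in the concentration and using interlacing is the idea of Nguyen and Ho (2026), and the random zeros $y_j$ appear in Anderson (1991). The equation in (b) is the mean-field equation of Dyson Brownian motion at high temperature (Cépa and Lépingle, 1997). Its relation to (2.1) is known from Mergny and Potters (2022) and Benaych-Georges et al. (2022).

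Our results come from comparing the two derivatives. Moving the atoms or weights of $G$ has no first-order effect on a polynomial $P^2q$, whereas
$$A_G(P^2q)=\int qP^2\,d\nu_G,\qquad B_G(P^2q)=\sum_k\alpha_k(1+\alpha_k)P'(v_k)^2q(v_k).\tag{2.2}$$
The two effects are therefore confounded for as long as a multiple of the sum is an exact quadrature rule for the integral. Exactness must fail at degree $2K-2$, because
$$q_G(x)=(x-v_1)(v_K-x)\prod_{1<k<K}(x-v_k)^2\tag{2.3}$$
vanishes at the nodes and is nonnegative on $[v_1,v_K]$. We will find a $G$ for which exactness holds up to degree $2K-3$. The critical number of moments is then $\deg(P^2q_G)=4K-2$.

### 2.2 A minimum distance estimator

For a compact parameter space $\mathcal H$, our minimax upper bounds use a measurable choice of
$$\hat\theta\in\operatorname*{argmin}_{\theta\in\mathcal H}\ \max_{|\mathbf j|\le4K^2}\Big|\frac1n\sum_{i=1}^nX_i^{\mathbf j}-\mathbb E_\theta X_1^{\mathbf j}\Big|,\tag{2.4}$$
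where $\mathbf j$ runs over multi-indices. We make no claim about its computational cost.

## 3. Theoretical Properties

Fix $0<a\le b$, $\epsilon>0$ and $0<\sigma_0<\sigma_1$, and let
$$\mathcal H=\{\theta:\ \max_k\|V_k\|\le1,\ \ \min_k\alpha_k\ge\epsilon,\ \ a\le\kappa\le b,\ \ \Sigma\in\mathcal S\}.$$
The concentration is known when $a=b$. We consider three noise classes:

- *Known noise:* $\mathcal S=\{\sigma_0^2I_r\}$.
- *Isotropic noise:* $\mathcal S=\{\sigma^2I_r:\sigma_0\le\sigma\le\sigma_1\}$.
- *General noise:* $\mathcal S=\{\Sigma:\sigma_0^2I_r\preceq\Sigma\preceq\sigma_1^2I_r\}$.

The last two coincide when $r=1$.

### 3.1 The case of distinct vertices

**Theorem 1.** *Let $r\ge1$ and $K\ge2$, with isotropic or general noise. Suppose $\theta^*$ is an interior point of $\mathcal H$ and its vertices are distinct. Then $\theta^*$ is identifiable up to relabeling, and the Fisher information $I_{\theta^*}$ is nonsingular. After relabeling, the maximum likelihood estimator satisfies $\sqrt n(\hat\theta_{\rm ML}-\theta^*)\to\mathcal N(0,I_{\theta^*}^{-1})$ in distribution.*

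**Remark 1.** Theorems 1 and 2 of CKZ therefore need neither affine independence nor $r\ge K-1$. Affine dependence prevents the recovery of $\pi_i$ from $V\pi_i$, but under (1.1) it does not prevent the recovery of $V$.

### 3.2 The case of no separation

The following example is the source of our main lower bound.

**Theorem 2.** *For every $K\ge2$ and $a>0$ there is $\epsilon_1>0$ with the following property. For all sufficiently small $s>0$, there exist $\tau>0$ and measures $G,\tilde G$ on $\mathbb R$, of masses $a+s$ and $a$, such that*
$$\mathbb E\,Y_G^{\,j}=\mathbb E\,(Y_{\tilde G}+\sqrt\tau Z)^j,\qquad 1\le j\le4K-3 .$$
*Each measure has $K$ distinct atoms, of weight at least $\epsilon_1$, and the two supports differ.*

**Remark 2.** For $K=2$, symmetry gives such pairs. The uniform law on $[-A,A]$ with $A^4=45/16$ has $\alpha=(1,1)$. The arcsine law on $[-1,1]$ has $\alpha=(\frac12,\frac12)$. After adding variance $(\sqrt5-2)/4$ to the latter, both have variance $\sqrt5/4$ and fourth cumulant $-3/8$, so five moments agree. For general $K$ the construction uses Brouwer's theorem.

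Let $d_H$ be the Hausdorff distance between vertex sets, and define
$$R_n=\inf_{\hat V}\sup_{\theta\in\mathcal H}\mathbb E_\theta\,d_H(\hat V,V).$$

**Assumption 1.** $\epsilon\le\epsilon_0(K,a)$, where $\epsilon_0(K,a)>0$ is the constant specified in Section S6.

This assumption ensures that $\mathcal H$ contains our examples. The constants below do not depend on $n$.

**Theorem 3.** *Let $r\ge1$ and $K\ge2$, and suppose Assumption 1 holds.*

*(i) With known noise and $b=a$, $R_n\asymp n^{-1/(4K-2)}$.*

*(ii) With known noise and $b>a$, or with general noise and $b=a$, $R_n\asymp n^{-1/(4K)}$.*

*(iii) With general noise and any $b>a$,*
$$c\,n^{-1/(8K-4)}\le R_n\le C\,n^{-1/(8K^2)}.$$
*Moreover, there is $\delta_0=\delta_0(K,a,\epsilon)>0$ such that $R_n\asymp n^{-1/(8K-4)}$ whenever $0<b-a\le\delta_0$.*

*The estimator (2.4) attains all the upper bounds.*

**Remark 3.** For $K=3$ and general noise, the rate is $n^{-1/12}$ if $\kappa$ is known exactly. It is $n^{-1/20}$ if $\kappa$ is known up to a sufficiently small fixed error.

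**Remark 4.** The lower bounds use only diagonal covariances. They also hold for the permutation loss of CKZ, which dominates $d_H$. When $r\ge K-1$, they persist if $\mathcal H$ is restricted to affinely independent vertices. The upper bounds hold for the stronger loss $W(\hat\theta,\theta)$, the Wasserstein distance $W_1$ between the measures $\sum_k(\alpha_k/\kappa)\delta_{V_k}$ of the two parameters. It satisfies $d_H\le(b/\epsilon)W$.

### 3.3 The case of isotropic noise

**Theorem 4.** *Consider isotropic noise with $r\ge K-1\ge2$, and suppose Assumption 1 holds. Then $R_n\ge cn^{-1/(4K)}$ for every $b>a$. There is $\delta_1=\delta_1(K,r,a,\epsilon)>0$ such that (2.4) attains this rate whenever $0<b-a\le\delta_1$.*

**Remark 5.** Take the setting of CKZ, with $r=K-1$, and remove their Assumption 2. Under Assumption 1 and for a short interval of concentrations, the minimax rate is $n^{-1/12}$ for $K=2$ and $n^{-1/(4K)}$ for $K\ge3$.

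## 4. Discussion

The pointwise root-$n$ theory of VALISE extends well beyond simplices, but its uniform accuracy depends sharply on what is known about the concentration and the noise. Three questions remain open.

First, for a long interval $[a,b]$ we do not know whether $4K-2$ moments always suffice, and the bounds in Theorem 3(iii) do not match. For Gaussian mixtures with unequal variances, Moitra and Valiant (2010) proved that this same number suffices by counting sign changes of densities. We have found no analogue of their argument here. Second, for isotropic noise with $2\le r<K-1$, our results only place the rate between those for known and general noise. Third, we have not shown that maximum likelihood itself attains the uniform rates.

## Supplementary Materials

### S1. Notation and cited results

For a polynomial $f$, let $\|f\|=\max_{[0,1]}|f|$. Monic polynomials of bounded degree satisfy $\|f\|\ge c$. A functional $\Lambda$ is *positive definite to degree $N$* if $\Lambda(Q^2)>0$ for all $Q\ne0$ of degree at most $N$. Let $h_j(\Lambda)$ be the infimum of $\Lambda(Q^2)$ over monic $Q$ of degree $j$. The polynomial associated with $\tilde G$ is denoted by $\tilde P$.

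We use three known facts. The first two are classical (Karlin and Studden, 1966).

**(F1) Gauss rule.** If $\Lambda$ is positive definite to degree $j-1$, a unique positive measure with $j$ distinct atoms agrees with $\Lambda$ up to degree $2j-1$. Its atoms are the zeros of the $j$th orthogonal polynomial of $\Lambda$. Atoms and weights depend smoothly on $\Lambda$.

**(F2) Lobatto rule.** Call a functional $L$ on polynomials of degree at most $2K-3$ *strictly positive* if $L(q)>0$ whenever $q\ne0$ and $q\ge0$ on $[0,1]$. Such functionals form an open set. Each has a unique representation $L(q)=\sum_{k=1}^K\lambda_kq(x_k)$ with $0=x_1<\dots<x_K=1$ and $\lambda_k>0$. Nodes and weights depend continuously on $L$.

**(F3) Moment comparison** (Wu and Yang, 2020, Propositions 1 and 2). Let $\mu$ be a probability measure with at most $K$ atoms in $[-1,1]$. If a probability measure $\tilde\mu$ on $\mathbb R$ has its first $2K$ moments within $\Delta$ of those of $\mu$, then $W_1(\mu,\tilde\mu)\le C_K\Delta^{1/(2K)}$. If $\tilde\mu$ also has at most $K$ atoms in $[-1,1]$, this holds with $2K-1$ in place of $2K$ throughout.

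### S2. Proof of Proposition 1

(a) For small $t$, the derivative of $\log\mathbb E(1-tY_G)^{-\kappa+s}$ at $s=0$ is the mean of $\log(1-tY_G)$ under the law of $\pi$ tilted by $(1-tY_G)^{-\kappa}$.

Write $\pi(k)=\gamma_k/\sum_l\gamma_l$ with independent $\gamma_k\sim\mathrm{Gamma}(\alpha_k,1)$. Tilting $\gamma$ by $\exp(t\sum_kv_k\gamma_k)$ induces exactly this tilt on $\pi$. It also amounts to replacing $\gamma_k$ by $\gamma_k/(1-tv_k)$. Under the tilt, $1-tY_G$ therefore has the untilted law of
$$\Big\{\sum_k\frac{\pi(k)}{1-tv_k}\Big\}^{-1}=\frac{\prod_k(1-tv_k)}{\prod_j(1-ty_j)}.$$
Taking logarithms and expectations and comparing coefficients proves (a) for $f=x^j$, $j\ge1$. For $f=1$ both sides equal $-1$.

(b) The formal series $F_\tau(z)=\mathbb E(z-U-\sqrt\tau Z)^{-\kappa}$ satisfies $\partial_\tau F_\tau=F_\tau''/2$. By (2.1), $g_\tau:=-F_\tau'/F_\tau=\Lambda_\tau((z-x)^{-1})$. For $f_z(x)=-\log(1-x/z)$ we obtain
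$$\partial_\tau\Lambda_\tau(f_z)=\partial_\tau\log F_\tau=(g_\tau^2-g_\tau')/2=B_{\Lambda_\tau}(f_z),$$
because $f_z''=(z-x)^{-2}$ and $f_z'[x,y]=(z-x)^{-1}(z-y)^{-1}$. Compare powers of $1/z$. ∎

### S3. Useful lemmas

In Lemma 1 we allow $\alpha_k=0$, in which case $\pi(k)=0$. With this convention $\nu_G$ is weakly continuous in $(v,\alpha)$ for $\alpha\neq0$.

**Lemma 1.** *Let the atoms of $G$ lie in $[0,1]$ and let $\kappa\in[a,b]$. Suppose $\alpha_i$ is the largest weight and $|v_l-v_i|\ge\rho>0$. Then every polynomial $f$ of degree at most $N$ satisfies*
$$\int|f|\,d\nu_G\ge c\,\alpha_l\|f\|,\qquad c=c(K,N,a,b,\rho)>0.$$
*In particular, $\int|f|\,d\nu_G>0$ for every $f\ne0$ and every $G$ that charges two distinct points.*

*Proof.* Assume $\|f\|=1$ and $\alpha_l>0$. The variables $S=\pi(i)+\pi(l)$ and $U=\pi(l)/S$ are independent. The Beta density of $U$ is at least $c\alpha_l$ on $[1/4,3/4]$.

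If $S=1$, one of the zeros $y_j$ equals $Uv_i+(1-U)v_l$. By equivalence of norms on polynomials, $|f|\ge c_1$ at this point for all $U$ in some subinterval of $[1/4,3/4]$ of length $c_1$. The zeros are uniformly continuous in $(v,\pi)$. Hence there is $c_2>0$ such that, for these $U$ and for $S\ge1-c_2$, some zero has $|f(y_j)|\ge c_1/2$. Finally, $\mathbb P(S\ge1-c_2)\ge\mathbb P(\pi(i)\ge1-c_2)\ge c$, since $\alpha_i\ge a/K$. The last assertion follows by an affine change of variable. ∎

Proposition 1(a) and Lemma 1 have the following consequence. Suppose $G$ has atoms in $[0,1]$, weights at least $\epsilon$, and support of diameter at least $\rho$. Then, for small $s>0$ and $\deg Q\le K$,
$$G^{s,0}(Q^2)=\sum_k(\alpha_k-s)Q(v_k)^2+s\int Q^2d\nu_G+O(s^2\|Q\|^2)\ge cs\|Q\|^2.\tag{S1}$$

**Lemma 2.** *Let $\Lambda_\tau$, $\tau\ge0$, be the flow in Proposition 1(b), with $\Lambda_0(1)=\kappa$.*

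*(a) If $\Lambda_0$ is positive definite to degree $N$, so is $\Lambda_\tau$, and $h_j(\Lambda_\tau)\ge\max\{h_j(\Lambda_0),\kappa j!\tau^j\}$ for $j\le N$.*

*(b) Let $\Lambda_0=G$ have atoms in $[0,1]$ and mass in $[a,b]$. For $\tau\le1$, $\Lambda_\tau$ is integration against a positive measure $\mu_\tau$, and*
$$h_j(\mu_\tau)\ge\kappa j!\tau^j,\qquad\mu_\tau(P^{2K+2})\le C\tau^{K+1},\qquad W_1(\mu_\tau/\kappa,G/\kappa)\le C\sqrt\tau.$$

*Proof.* (a) While $\Lambda_\tau$ is positive definite, let $Q$ be its monic orthogonal polynomial of degree $j$. By orthogonality, $\partial_\tau h_j=B_{\Lambda_\tau}(Q^2)$. We use the identity
$$(QQ')[x,y]=Q[x,y]^2+Q(x)Q[x,x,y]+Q(y)Q[x,y,y].$$
Orthogonality removes the last two terms and gives $\Lambda_\tau(QQ'')=0$. Thus
$$\partial_\tau h_j=\Lambda_\tau(Q'^2)+(\Lambda_\tau\otimes\Lambda_\tau)(Q[x,y]^2)\ge j^2h_{j-1}.$$
The Hankel determinants $\prod_{i\le j}h_i$ cannot decrease, so definiteness persists. Integration and induction on $j$ give the bound.

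(b) Apply (a) to $G$ plus a vanishing multiple of Lebesgue measure on $[0,1]$. This gives the first inequality for all $j$, and Hamburger's theorem gives $\mu_\tau$.

Next, $F_0=\prod_k(z-v_k)^{-\alpha_k}$ and $F_\tau/F_0=\sum_l\tau^lF_0^{(2l)}/(2^ll!F_0)$. The coefficient of $\tau^l$ is a rational function with denominator $P^{2l}$. The same is then true for $\log(F_\tau/F_0)$, so the coefficient of $\tau^l$ in $g_\tau$ has denominator $P^{2l+1}$. Equivalently, the coefficient of $\tau^l$ in $\Lambda_\tau$ annihilates the multiples of $P^{2l+1}$. The polynomial $\tau\mapsto\Lambda_\tau(P^{2K+2})$ has bounded coefficients, and those of order at most $K$ vanish. This proves the second inequality.

For $f=x^{2j}$, convexity of $f''$ gives $f'[x,y]\le\{f''(x)+f''(y)\}/2$. Hence $\partial_\tau\mu_\tau(f)\le\frac{1+\kappa}2\mu_\tau(f'')$. By induction, the even moments of $\mu_\tau$ are at most those of $G*\mathcal N(0,(1+\kappa)\tau)$. Every exponential moment is therefore bounded for $\tau\le1$.

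The identity $\mu_\tau(f)-G(f)=\int_0^\tau B_{\mu_u}(f)\,du$ now extends to $f=e^{i\zeta x}$ by dominated convergence, and to $f\in C_c^\infty$ by Fourier inversion. It gives $|\mu_\tau(f)-G(f)|\le C\tau\sup|f''|$. Mollifying a compactly supported 1-Lipschitz function at scale $\sqrt\tau$ proves the third inequality. ∎

Part (a) of the next lemma is due to Nguyen and Ho (2026); we include a short proof. Part (b) adapts a zero estimate from transcendence theory (Shidlovskii, 1989).

**Lemma 3.** *Let $G$ and $\tilde G$ have at most $K$ atoms, with masses $\kappa$ and $\tilde\kappa$.*

*(a) If $G$ is not a point mass and $\kappa>\tilde\kappa$, then $Y_G$ and $Y_{\tilde G}$ differ in one of their first $2K$ moments.*

*(b) If $\tau>0$, then $Y_G$ and $Y_{\tilde G}+\sqrt\tau Z$ differ in one of their first $4K^2$ moments.*

*Proof.* (a) Rescale so that the atoms lie in $[0,1]$. Since $\tilde G(\tilde P^2)=0$, it suffices to show that $G^{s,0}$ is positive definite to degree $K$ for all $0<s<\kappa$. This holds for small $s$ by (S1).

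Suppose it first fails at $s_0$. Let $Q$ be a monic polynomial of least degree $j$ with $G^{s_0,0}(Q^2)=0$. By the Cauchy–Schwarz inequality, $Q$ is the $j$th orthogonal polynomial. By (F1), $G^{s_0,0}$ agrees up to degree $2j$ with a positive measure $G_1$ on the zeros of $Q$. Then $Y_G$ and $Y_{G_1}$ share $2j$ moments, and $j\ge2$ because $\mathrm{Var}(Y_G)>0$. Proposition 1(a) and Lemma 1 give
$$\partial_sG^{s,0}(Q^2)\big|_{s=s_0}=\int Q^2d\nu_{G_1}>0.$$
So $G^{s,0}(Q^2)<0$ just before $s_0$, a contradiction.

(b) Merge equal atoms, and put $p_k(t)=\mathbb E\{\pi(k)e^{tY_G}\}$. The Dirichlet moment relation $(\kappa+|\mathbf j|)\mathbb E\{\pi(k)\pi^{\mathbf j}\}=(\alpha_k+j_k)\mathbb E\pi^{\mathbf j}$ gives
$$tp'=\{t\,\mathrm{diag}(v)-\kappa I+\alpha\mathbf 1^\top\}p.\tag{S2}$$
Define $\tilde p$ likewise. The vector $u=(p,-e^{\tau t^2/2}\tilde p)$ has dimension $d\le2K$ and solves $tu'=M(t)u$, where $M$ is a matrix polynomial of degree 2. The difference of the two moment generating functions is $\mathbf 1^\top u$.

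We have $(t\partial_t)^j\mathbf 1^\top u=\ell_j^\top u$, where $\ell_0=\mathbf 1$ and $\ell_{j+1}=t\ell_j'+M^\top\ell_j$. The polynomial $\Omega=\det(\ell_0,\dots,\ell_{d-1})$ has degree at most $d(d-1)<4K^2$. If $4K^2$ moments agree, every $\ell_j^\top u$ is $O(t^{4K^2+1})$. Cramer's rule and $u(0)\ne0$ then force $\Omega\equiv0$.

Up to a nonvanishing factor, $\Omega$ is the Wronskian of the analytic functions $\mathbf 1^\top u$ as $u$ runs over a basis of solutions on $(0,\infty)$. So these functions are linearly dependent. There are thus solutions $p,\tilde p$ of the two systems (S2), not both zero, with $\mathbf 1^\top\tilde p=e^{-\tau t^2/2}\mathbf 1^\top p$.

As $t\to\infty$, solutions of (S2) and their derivatives grow at most exponentially, and nonzero solutions decay at most exponentially. Hence each derivative of $\mathbf 1^\top\tilde p$ is $O(e^{-\tau t^2/4})$. The $j$th derivative equals $\{\mathbf 1^\top\mathrm{diag}(\tilde v)^j+O(1/t)\}\tilde p$. Since the Vandermonde matrix is invertible, $\tilde p=O(e^{-\tau t^2/4})$, so $\tilde p=0$. Then $\mathbf 1^\top p=0$, and the same argument gives $p=0$, a contradiction. ∎

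**Lemma 4.** *Let $G,\tilde G$ have $K$ atoms in $[0,1]$, possibly repeated, with weights at least $\epsilon$ and masses $a\le\tilde\kappa\le\kappa\le b$. Put $s=\kappa-\tilde\kappa$ and $W=W_1(G/\kappa,\tilde G/\tilde\kappa)$. Let the support of $G$ have $J$ points and diameter $D$. Let $\tau,\tilde\tau\in[0,1]$ with $\tau\tilde\tau=0$. Let $\Delta_N$ be the largest difference among the first $N$ moments of $Y_G+\sqrt\tau Z$ and $Y_{\tilde G}+\sqrt{\tilde\tau}Z$.*

*(a) We have $W^{2K}+(\tau+\tilde\tau)^K\le C(\Delta_{2K}+sD)$.*

*(b) For each $\rho>0$ there are $\delta,C>0$ such that, if $D\ge\rho$ and $s\le\delta$, then $s\le C\Delta_{\max(2K,\,4J-2)}$. If also $\tilde\tau=0$, then $s\le C\Delta_{2K}$.*

*The constants depend only on $K,a,b,\epsilon$ and, in (b), on $\rho$.*

*Proof.* By (2.1),
$$|G^{s,\tau}(f)-\tilde G^{0,\tilde\tau}(f)|\le C\|f\|\Delta_N\qquad\text{when }\deg f\le N.\tag{S3}$$

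(a) Replacing $G$ by $(\tilde\kappa/\kappa)G$ changes each moment by $O(sD)$, because the moments of $(Y_G-v_1)/D$ are Lipschitz in $\kappa$. So we may assume $s=0$, and then $\tau=0$ by symmetry. Lemma 2(b) and (S3) give $c\tilde\tau^K\le\tilde G^{0,\tilde\tau}(P^2)\le C\Delta_{2K}$. By (F3) and Lemma 2(b), $W\le C\Delta_{2K}^{1/(2K)}+C\sqrt{\tilde\tau}$.

(b) Assume $s>0$. If $\tilde\tau=0$, then (S1), Lemma 2(a) and (S3) give $cs\le G^{s,\tau}(\tilde P^2)\le C\Delta_{2K}$.

Now let $\tau=0<\tilde\tau$ and $N=\max(2K,4J-2)$. We may assume $\Delta_N\le s$. Merge equal atoms of $G$, so that $P$ has degree $J$ and the polynomial $q_G$ of (2.3) has degree $2J-2$. Let $\mu$ be the measure representing $\tilde G^{0,\tilde\tau}$. For small $\delta$, (2.2), Lemma 1 and (S3) give
$$\mu(P^2)\le Cs,\qquad\mu(P^2q_G)\ge cs-C\Delta_N.\tag{S4}$$

Fix $\eta>0$. The set $\{q_G>\eta\}$ lies in $[0,1]$, at distance at least $c\eta$ from the atoms of $G$. By (a), $\tilde\tau$ and the Hausdorff distance between the two supports tend to zero with $\delta$. For small $\delta$, this set is therefore at distance at least $c\eta/2$ from the atoms of $\tilde G$. Hence
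$$P^2q_G\le\eta P^2+C_\eta\tilde P^{2K+2}\quad\text{on }\mathbb R.$$
By Lemma 2(b), $\mu(\tilde P^{2K+2})\le C\tilde\tau^{K+1}\le C\tilde\tau\,\mu(P^2)$. So $\mu(P^2q_G)\le2\eta\,\mu(P^2)$ once $\delta$ is small. For $\eta$ small enough, (S4) yields $s\le C\Delta_N$. ∎

### S4. Proof of Theorem 1

Call $u\in\mathbb R^r$ generic if the numbers $v_k=u^\top V_k^*$ are distinct. Generic vectors are dense.

Suppose $\theta$ gives the same law as $\theta^*$, and project on a generic $u$. By Lemma 3(b), the projected noise variances agree. By Lemma 3(a), the concentrations agree. By (2.1), the projections of $\sum_k\alpha_k\delta_{V_k}$ agree. Varying $u$ proves identifiability.

Suppose the score vanishes in a direction $(\dot V,\dot\Sigma,\dot\alpha)$. Then every moment has zero derivative in that direction. Project on a generic $u$, remove the variance $u^\top\Sigma^*u$, and apply $\mathcal T_{\kappa^*}$. With $G=\sum_k\alpha_k^*\delta_{v_k}$, Proposition 1 gives
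$$\sum_k\{\dot\alpha_kf(v_k)+\alpha_k^*(u^\top\dot V_k)f'(v_k)\}+\dot\kappa A_G(f)+(u^\top\dot\Sigma u)B_G(f)=0$$
for every polynomial $f$. By (2.2) and Lemma 1, the choice $f=P^2q_G$ gives $\dot\kappa=0$. Then $f=P^2$ gives $u^\top\dot\Sigma u=0$, and Hermite interpolation gives $\dot\alpha_k=u^\top\dot V_k=0$. The direction is therefore zero, and $I_{\theta^*}$ is nonsingular.

It remains to check regularity. On $\mathcal H$, the ratio of the $\mathcal N_r(V\pi,\Sigma)$ density to the $\mathcal N_r(0,\Sigma)$ density lies between $e^{-C(1+\|x\|)}$ and $e^{C(1+\|x\|)}$. The variables $\log\pi(k)$ have bounded moments of each order. So the log-density of $X_1$ and its first three parameter derivatives are bounded by $e^{C(1+\|x\|)}$, while the density is at most $Ce^{-c\|x\|^2}$. These bounds justify the differentiation above and the information identity. They also give consistency up to relabeling and asymptotic normality by the classical theorems (van der Vaart, 1998, Theorems 5.14 and 5.41). ∎

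### S5. Proof of Theorem 2

**Step 1: a fixed point formulation.** Let $\mathcal Q$ be the compact convex set of pairs $\xi=(v,w)$, where $0=v_1\le\dots\le v_K=1$ and $w$ is a probability vector. Let $\mathcal Q^\circ$ be the subset with distinct nodes and positive weights. To $\xi$ we attach $G=a\sum_kw_k\delta_{v_k}$, its polynomial $P$, the numbers $\beta_k=aw_k(1+aw_k)$, and the functionals
$$L_{\xi,\eta}(q)=\int_0^1qP^2\,(d\nu_G+\eta\,dx),\qquad\deg q\le2K-3,\quad0\le\eta\le1.$$
These are continuous in $(\xi,\eta)$. By Lemma 1, they are strictly positive if $\eta>0$ or if $G$ charges two distinct points.

For a strictly positive $L$ with Lobatto rule $(x,\lambda)$, let $\Phi(L)=(x,\hat w)\in\mathcal Q^\circ$. Here $\hat w$ is the probability vector satisfying
$$\lambda_k=\gamma\,a\hat w_k(1+a\hat w_k)\prod_{l\ne k}(x_k-x_l)^2,\qquad1\le k\le K,$$
for some $\gamma>0$. Each positive solution $\hat w_k$ decreases strictly from $\infty$ to $0$ as $\gamma$ increases, so $\Phi$ is well defined and continuous. If $\Phi(L)=\xi$, then for some $\gamma>0$,
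$$L(q)=\gamma\sum_k\beta_kP'(v_k)^2q(v_k)=\gamma B_G(P^2q),\qquad\deg q\le2K-3.\tag{S5}$$

**Step 2: fixed points stay away from the boundary.** We claim that there are $\eta_0\in(0,1]$ and a compact set $\mathcal C\subset\mathcal Q^\circ$ containing every $\xi$ that satisfies $\Phi(L_{\xi,\eta})=\xi$ for some $\eta\in[0,\eta_0]$.

Take such a $\xi$, for now with any $\eta\in[0,1]$. Let $w_i$ be its largest weight. By reflection, assume $v_i\le1/2$. We test (S5) with three polynomials. Constants depend only on $(K,a)$.

First take $q=x\prod_{1<k<K}(x-v_k)^2$. The left side of (S5) is at least $cw_K$ by Lemma 1, and the right side is at most $C\gamma w_K$. Hence $\gamma\ge c$.

Next let $v_l$ be a node nearest to $v_i$, at distance $d>0$. Put $e_1=e_K=1$, and $e_k=2$ otherwise. Take
$$q(x)=\psi(x)\prod_{k\ne i,l}\Big(\frac{x-v_k}{v_i-v_k}\Big)^{e_k},\qquad\psi(x)=\begin{cases}1-(x-v_i)^2/d^2,&i>1,\\1-x/d,&i=1.\end{cases}$$
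Its degree is $2K-2-e_l\le2K-3$. It equals 1 at $v_i$ and vanishes at the other nodes. For $x\in[0,1]$ with $|x-v_i|\ge d$, it is nonpositive. For $|x-v_i|\le d$, we have $|x-v_k|\le2|v_i-v_k|$ for all $k\neq i$, so $|q|\le C$ and $|P|\le Cd|P'(v_i)|$. The measure $\nu_G+\eta\,dx$ has mass at most $K$. Thus (S5) gives $\gamma\beta_i\le Cd^2$. Since $\beta_i\ge a/K$, we conclude that $d\ge c$.

Finally, $q=1$ gives
$$\int P^2d\nu_G+\eta\ge\gamma\beta_id^{2K-2}\ge2\eta_0$$
for a constant $\eta_0\in(0,1]$. If $\eta\le\eta_0$, then $\xi$ lies in the compact set $\mathcal Q_1=\{\xi\in\mathcal Q:\int P^2d\nu_G\ge\eta_0\}$. On $\mathcal Q_1$ the measure $G$ charges two distinct points, since otherwise every $y_j$ would be a zero of $P$. So
$$\mathcal C=\{\Phi(L_{\xi,\eta}):\xi\in\mathcal Q_1,\ 0\le\eta\le\eta_0\}$$
is a well defined compact subset of $\mathcal Q^\circ$. This proves the claim.

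**Step 3: the exact moment equations.** Choose a continuous $\chi:\mathcal Q\to[0,1]$ that equals 1 near $\mathcal C$ and has compact support $\mathcal C'\subset\mathcal Q^\circ$. For $\xi\in\mathcal C'$, put $G_s=(a+s)\sum_kw_k\delta_{v_k}$ and $\Lambda=G_s^{s,-\tau}$. By Proposition 1,
$$\Lambda=G+s(G/a+A_G)-\tau B_G+O(s^2+\tau^2)\tag{S6}$$
on polynomials of degree at most $4K-3$, uniformly on $\mathcal C'$.

For small $(s,\tau)$, let $\tilde G$ be the $K$-point Gauss rule of $\Lambda$. It has mass $a$, and its atoms and weights are within $O(|s|+|\tau|)$ of those of $G$. In particular $G(\tilde P^2q)=O(s^2+\tau^2)$. Therefore
$$\Lambda(\tilde P^2q)=sL_{\xi,0}(q)-\tau B_G(P^2q)+O(s^2+\tau^2),\qquad\deg q\le2K-3.$$
Since $B_G(P^2)>0$, the implicit function theorem gives a continuous $\tau=\tau(\xi,s)$ with
$$\Lambda(\tilde P^2)=0,\qquad\tau=s\,L_{\xi,0}(1)/B_G(P^2)+O(s^2).$$
This $\tau$ is positive for small $s>0$. With this choice, the functional
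$$E_{\xi,s}(q)=s^{-1}\{\Lambda(\tilde P^2q)+\tau B_G(P^2q)\}-L_{\xi,0}(q)$$
is continuous in $\xi$ and is $O(s)$ uniformly on $\mathcal C'$.

**Step 4: solving the equations.** Define
$$\Psi_s(\xi)=\Phi\big(L_{\xi,\,\eta_0(1-\chi(\xi))}+\chi(\xi)E_{\xi,s}\big),\qquad\xi\in\mathcal Q,$$
where the second term is zero off $\mathcal C'$ and for $s=0$. The first term ranges over a compact set of strictly positive functionals. For small $s$, $\Psi_s$ is therefore a continuous map of $\mathcal Q$ into itself, and $\Psi_s\to\Psi_0$ uniformly.

By Brouwer's theorem, $\Psi_s$ has a fixed point $\xi_s$. Every limit point of $\xi_s$ as $s\to0$ is fixed by $\Psi_0$, so it lies in $\mathcal C$ by Step 2. Hence $\chi(\xi_s)=1$ for small $s$. At $\xi_s$, equation (S5) reads
$$\Lambda(\tilde P^2q)=(s\gamma-\tau)B_G(P^2q),\qquad\deg q\le2K-3.$$
Taking $q=1$ gives $s\gamma=\tau$. So $\Lambda(\tilde P^2q)=0$ for all such $q$.

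Every polynomial of degree at most $4K-3$ is the sum of such a $\tilde P^2q$ and a polynomial of degree at most $2K-1$. Thus $\Lambda$ and $\tilde G$ agree up to degree $4K-3$. Inverting (2.1) and adding back the variance $\tau$ shows that $Y_{G_s}$ and $Y_{\tilde G}+\sqrt\tau Z$ share $4K-3$ moments. Compactness of $\mathcal C'$ supplies the lower bound $\epsilon_1$ on the weights.

**Step 5: the supports differ.** Let $f=x^3(1-x)\prod_{1<k<K}(x-v_k)^4$, of degree $4K-4$. It is nonnegative on $[0,1]$ and vanishes at every node. Its first two derivatives vanish at $v_1,\dots,v_{K-1}$ and are negative at $v_K=1$. Hence $B_G(f)<0$. By (S6) and Lemma 1,
$$\tilde G(f)=\Lambda(f)\ge s\int f\,d\nu_G-O(s^2)>0.$$
So some atom of $\tilde G$ is not an atom of $G_s$. The pair $(G_s,\tilde G)$ proves the theorem. ∎

### S6. Proof of Theorem 3

**Lower bounds.** Let $m=2K-1$, $2K$ and $4K-2$ in cases (i), (ii) and (iii). In each case we give variables $U=Y_G+\sqrt\tau Z$ and $\tilde U=Y_{\tilde G}+\sqrt{\tilde\tau}Z$ that share $m-1$ moments, where $G$ and $\tilde G$ have different supports. Variances that are not mentioned are zero.

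- *Case (i).* Give $G$ and $\tilde G$ mass $a$, with weights proportional to $\binom{2K-1}{j}$ on the even and the odd $j\in\{0,\dots,2K-1\}$, respectively.
- *Case (ii), $b=a$.* Take $K$ atoms of weight $a/K$ at zero, and $\tau=1$. Let $\tilde G$ be the $K$-point Gauss rule of $G^{0,1}$, which exists by Lemma 2(b).
- *Case (ii), $b>a$.* Take $K$ fixed distinct atoms of weight $(a+s)/K$, with $s\le b-a$ small. Let $\tilde G$ be the Gauss rule of $G^{s,0}$, whose weights then exceed $a/(2K)$. For $f=(v_K-x)\prod_{k<K}(x-v_k)^2$ we have $\tilde G(f)=s\int f\,d\nu_G+O(s^2)>0$, so the supports differ.
- *Case (iii).* Use Theorem 2 with $s\le b-a$.

Let $\epsilon_0(K,a)$ be the minimum of $\epsilon_1$, $a/(2K)$ and the weights in the first two examples.

For small $t>0$, place the vertices at $tv_k$ on the first coordinate axis and take $\Sigma=\mathrm{diag}(\sigma_0^2+t^2\tau,\sigma_0^2,\dots,\sigma_0^2)$. Do the same with $(\tilde G,\tilde\tau)$. Both parameters lie in $\mathcal H$, and their vertex sets are at Hausdorff distance at least $ct$. Only the first coordinate carries information.

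Center $U$ and $\tilde U$ at their common mean, and put $h=t/\sigma_0$. By Jensen's inequality, the density of $h\tilde U+\mathcal N(0,1)$ is at least $e^{-h^2\mathbb E\tilde U^2/2}$ times the standard normal density. Expanding in Hermite polynomials, as in Wu and Yang (2020), gives
$$\chi^2\le e^{h^2\mathbb E\tilde U^2/2}\sum_{j\ge m}\frac{h^{2j}(\mathbb EU^j-\mathbb E\tilde U^j)^2}{j!}\le Ct^{2m},$$
since the $j$th moments are at most $C^j\sqrt{j!}$ in absolute value. With $t=cn^{-1/(2m)}$, Le Cam's two-point method gives $R_n\ge c'n^{-1/(2m)}$.

The law of the sample is continuous in $V$ in total variation. When $r\ge K-1$, both configurations can therefore be perturbed to affinely independent ones, as claimed in Remark 4.

**Upper bounds.** Take $m$ as above, except that $m=4K^2$ in case (iii) with unrestricted $b$. Let $\Delta_m(\theta,\tilde\theta)$ be the largest difference between mixed moments of order at most $m$. The estimator (2.4) satisfies $\mathbb E_\theta\Delta_m(\hat\theta,\theta)\le Cn^{-1/2}$. By Jensen's inequality, it suffices to prove
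$$W(\theta,\tilde\theta)^m\le C\Delta_m(\theta,\tilde\theta),\qquad\theta,\tilde\theta\in\mathcal H.\tag{S7}$$

We reduce to the line, as in Doss et al. (2023). With positive probability, a random unit vector $u$ satisfies $|u^\top(x-y)|\ge c\|x-y\|$ for all pairs among the $2K$ vertices. Projecting on such a $u$ reduces $W$ by at most a constant factor.

Next remove the smaller projected noise variance and translate. These operations act on the moments by linear maps with bounded coefficients. Let $\ell\le C$ be the larger of the diameter of the $2K$ atoms and the square root of the remaining variance. If $\ell=0$ there is nothing to prove. Rescaling by $1/\ell$ multiplies $W^m$ by $\ell^{-m}$ and $\Delta_m$ by at most $C\ell^{-m}$. We may therefore work in the setting of Lemma 4, with $\ell=1$ and $W\le1$.

Case (i) follows from (S3) and (F3). The other case with $b=a$ follows from Lemma 4(a). For $b>a$ we distinguish three situations.

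1. *$D<\rho$.* Since $\ell=1$, either $\tau+\tilde\tau=1$ or $1\le D+2(b/\epsilon)W$. For a small enough constant $\rho$, Lemma 4(a) forces $\Delta_{2K}\ge c$. Fix this $\rho$, and take $\delta$ from Lemma 4(b).
2. *$D\ge\rho$ and $s\le\delta$.* The two parts of Lemma 4 give $W^{2K}\le C\Delta_{4K-2}$. With known noise they give $W^{2K}\le C\Delta_{2K}$.
3. *$D\ge\rho$ and $s>\delta$.* By Lemma 3 and compactness of $\{D\ge\rho,\ s\ge\delta\}$, we have $\Delta_{4K^2}\ge c$. With known noise we have $\Delta_{2K}\ge c$.

This proves (S7) for $m=2K$ with known noise, and for $m=4K^2$ in general. Let $\delta_0=\min(1,\delta)$, with $\delta$ computed for $b=a+1$. If $b-a\le\delta_0$, the third situation does not occur, so (S7) holds with $m=4K-2$. ∎

### S7. Proof of Theorem 4

The lower bound follows from Theorem 3(ii), since the isotropic class contains the known noise class.

For the upper bound we prove (S7) with $m=2K$. Remove the smaller noise variance, and normalize in $\mathbb R^r$ as in Section S6. We keep the notation of Lemma 4, now with $G=\sum_k\alpha_k\delta_{V_k}$. Since $\tau$ and $\tilde\tau$ are the same in all directions, projection shows that Lemma 4(a) remains valid. It settles the case $D<\rho$ as before.

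It remains to prove $s\le C\Delta_{2K}$ when $D\ge\rho$ and $\Delta_{2K}\le s\le\delta_1$. In this situation, $\tilde\tau$ and $d_H(V,\tilde V)$ tend to zero with $\delta_1$.

Let $e$ be a unit vector along a diameter of the support of $G$. If $\tilde\tau=0$, apply Lemma 4(b) to the projection on $e$. Otherwise $\tau=0$. Deleting the variance $\tilde\tau$ changes moments by $O(\tilde\tau)$, so the same lemma gives
$$s\le C(\Delta_{2K}+\tilde\tau).\tag{S8}$$
Translate so that $V_1=0$. Since $r\ge K-1$, there is a unit vector $u$ orthogonal to $V_2,\dots,V_{K-1}$. Put $\omega=|u^\top V_K|$, and let $\omega_0$ be a small constant chosen below.

*Suppose $\omega\le\omega_0$.* Applied to the projection on a vector $z$, the $j$th coefficient in (2.1) is a homogeneous polynomial of degree $j$ in $z$. The transforms therefore extend uniquely to functionals on polynomials on $\mathbb R^r$, and (S3) still holds. Powers of linear forms span all polynomials, so Proposition 1(b) gives
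$$\tilde G^{0,\tilde\tau}(f)=\tilde G(f)+\frac{\tilde\tau}2\int\nabla^2f\,d\mu+O(\tilde\tau^2),\qquad\mu=\tilde G+\sum_{k,l}\tilde\alpha_k\tilde\alpha_l\,\mathrm{Unif}[\tilde V_k,\tilde V_l],$$
where $\nabla^2$ is the Laplacian.

Take $f(x)=(u^\top x)^2\{e^\top(x-V_K)\}^2$. On the support of $\mu$ we have $|u^\top x|\le\omega+d_H(V,\tilde V)$, and so
$$\nabla^2f\ge2\{e^\top(x-V_K)\}^2-C\{\omega+d_H(V,\tilde V)\}.$$
For small $\delta_1$, some atom of $\tilde G$ has $|e^\top(x-V_K)|\ge\rho/4$. Since $f\ge0$, it follows that $\tilde G^{0,\tilde\tau}(f)\ge c\tilde\tau$ for all small $\omega_0$ and $\delta_1$, with $c$ independent of them.

On the other hand, $G^{s,0}(f)$ is a homogeneous quadratic in $(u^\top V_k)_k=(0,\dots,0,\pm\omega)$. It is smooth in $s$ and vanishes at $s=0$, because $f$ vanishes at every $V_k$. Hence it is $O(s\omega^2)$, and (S3) gives $\tilde\tau\le C(\Delta_4+s\omega^2)$. Substituting in (S8) and fixing $\omega_0$ small gives $s\le C\Delta_{2K}$.

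*Suppose $\omega>\omega_0$.* The projection of $G$ on $u$ has exactly two atoms, at distance greater than $\omega_0$. For small $\delta_1$, Lemma 4(b) with $J=2$ gives $s\le C\Delta_{\max(2K,6)}=C\Delta_{2K}$, because $K\ge3$. ∎

## References

Anderson, G. W. (1991). A short proof of Selberg's generalized beta formula. *Forum Mathematicum 3*, 415–417.

Benaych-Georges, F., C. Cuenca, and V. Gorin (2022). Matrix addition and the Dunkl transform at high temperature. *Communications in Mathematical Physics 394*, 735–795.

Cépa, E. and D. Lépingle (1997). Diffusing particles with electrostatic repulsion. *Probability Theory and Related Fields 107*, 429–449.

Chakraborty, S. and X. Nguyen (2026). Learning mixtures of nonparametric and convolutional measures on effectively low-dimensional affine spaces. arXiv:2604.17236.

Chen, D., T. Z. Ke, and S. Zhang (in press). VALISE: A robust vertex hunting algorithm. *Statistica Sinica*, doi:10.5705/ss.202023.0159.

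Cifarelli, D. M. and E. Regazzini (1990). Distribution functions of means of a Dirichlet process. *The Annals of Statistics 18*, 429–442.

Do, D., S. Chakraborty, J. Terhorst, and X. Nguyen (2025). Dirichlet moment tensors and the correspondence between admixture and mixture of product models. arXiv preprint.

Doss, N., Y. Wu, P. Yang, and H. H. Zhou (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *The Annals of Statistics 51*, 62–95.

Heinrich, P. and J. Kahn (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *The Annals of Statistics 46*, 2844–2870.

Jin, J., Z. T. Ke, G. Moryoussef, J. Tang, and J. Wang (2024). Improved algorithm and bounds for successive projection. In *International Conference on Learning Representations*.

Karlin, S. and W. J. Studden (1966). *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience.

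Lindsay, B. G. (1989). Moment matrices: Applications in mixtures. *The Annals of Statistics 17*, 722–740.

Mergny, P. and M. Potters (2022). Rank one HCIZ at high temperature: Interpolating between classical and free convolutions. *SciPost Physics 12*, 022.

Moitra, A. and G. Valiant (2010). Settling the polynomial learnability of mixtures of Gaussians. In *IEEE Symposium on Foundations of Computer Science*.

Nguyen, V. and N. Ho (2026). The geometry of identifiability and recovery in categorical admixture models. arXiv:2612.41741.

Saberi, S. A. H., A. Najafi, A. Motahari, and B. H. Khalaj (2025). Fundamental limits of learning high-dimensional simplices in noisy regimes. arXiv:2506.10101.

Shidlovskii, A. B. (1989). *Transcendental Numbers*. De Gruyter.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wu, R., W.-K. Ma, Y. Li, A. M.-C. So, and N. D. Sidiropoulos (2022). Probabilistic simplex component analysis. *IEEE Transactions on Signal Processing 70*, 582–599.

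Wu, Y. and P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *The Annals of Statistics 48*, 1981–2007.

Yurochkin, M., A. Guha, Y. Sun, and X. Nguyen (2019). Dirichlet simplex nest and geometric inference. In *International Conference on Machine Learning*.
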